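# Polynomial-time MAT Learning of Deterministic Pushdown Automata of Polynomial Context Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *context degree* W(r) of a deterministic pushdown automaton (DPDA) is the largest number, over all contexts (x, z), of configurations reached after xy, where xyz is accepted and y has length at most r. We give a randomized algorithm that exactly learns the language of any DPDA whose λ-moves only pop. Its expected time is polynomial in the size of the DPDA, the maximum length l of counterexamples, and W(2l). It uses membership queries on plain strings, and extended equivalence queries whose conjectures are polynomial-time recognizers rather than grammars. In particular, inverse images of Dyck languages under unknown deterministic finite transducers are learnable in this model in expected polynomial time. With nondeterministic transducers, the same description gives all context-free languages. The question for DPDAs of superpolynomial context degree is not settled here.

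## 1. Introduction

A learner of a context-free language sees strings, but not the recursion behind them. It is not told where a phrase begins, where it ends, or what is remembered in between. The main problem in learning such languages from queries is to do without this information.

Angluin¹⁾ showed that regular languages are learnable in polynomial time from a *minimally adequate teacher* (MAT), who answers membership and equivalence queries. For all context-free grammars this is impossible under cryptographic assumptions, even when any polynomial-time recognizer may be conjectured³⁾. Positive results therefore take one of two routes.

- The structure is supplied, through derivation skeletons¹⁴⁾ or a known division of the alphabet into calls and returns (see, e.g., Ref. 6)).
- The class is restricted, for example to simple deterministic languages⁸⁾, one-counter languages⁵⁾˒¹²⁾ or congruential grammars⁷⁾. The first of these needs only one state, and the second only one stack symbol.

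Shirakawa and Yokomori¹⁵⁾ proposed a general principle for the second route: the context of a phrase should determine the hidden structure. Their *c-deterministic* grammars require that the strings fitting a context of a nonterminal be exactly those it derives. Later work in distributional learning describes nonterminals by more elaborate combinations of contexts, with identification in the limit as its goal¹⁰⁾.

The requirement of Ref. 15) is stronger than the principle. In the grammar

E → E+E | E∗E | (E) | id,

the nonterminal E occurs between "(" and ")". The string "id)+(id" fits this context but is not an expression. So this grammar, although offered as an example in Ref. 15), is not c-deterministic. The difficulty is that a string can leave a phrase and enter another without the context noticing.

In this paper we apply the principle to configurations of a DPDA, and ask only that a context leave *few* configurations possible. Their number is the *context degree*. We prove that DPDAs whose λ-moves only pop are learnable in expected time polynomial in their size, the length of counterexamples and their context degree (Theorem 9). Neither the number of states nor the number of stack symbols is fixed, and the teacher reveals nothing about the stack. The algorithm is randomized, and its conjectures are polynomial-time recognizers.

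The main application concerns the following form of the Chomsky–Schützenberger theorem (see Ref. 9)). A language is context-free iff some nondeterministic finite transducer can translate exactly its strings into balanced bracket strings. We show that the *deterministic* case of this description is learnable in expected polynomial time in our model (Corollary 11). The brackets are hidden, and what a letter opens or closes may depend on the state. We know of no earlier polynomial-time MAT algorithm for this class.

Several ingredients are borrowed. Introducing candidates from positive counterexamples is the scheme of Refs. 8) and 15). Locating the end of a phrase by the first prefix that passes a membership test is due to Ishizaka⁸⁾. The self-similarity of configuration graphs goes back to Muller and Schupp¹³⁾. We also use a variant of Littlestone's multiplicative update¹¹⁾, and the determinant argument behind barycentric spanners⁴⁾.

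Section 2 fixes notation and Section 3 defines the context degree. The algorithm is given in Section 4.1 and analyzed in Section 4.2. Section 5 treats particular classes.

## 2. Preliminaries

### 2.1 Definitions and Notation

The empty string is λ. For w = a₁…a_m and 0 ≤ i ≤ j ≤ m, let w[i,j] = a_{i+1}…a_j. Such a string is a *factor* of w. We write x\L = {y | xy ∈ L}. For a statement P, the value ⟦P⟧ is 1 if P holds and 0 otherwise.

A *DPDA* is a tuple M = (Q, Σ, Γ, δ, d₀, F). A *configuration* is a string pγ with p ∈ Q and γ ∈ Γ\*, the top of the stack being on the left. Each pair pA ∈ QΓ is of one of two sorts.

- A *popping* pair has a single λ-move, which removes A and changes the state.
- A *reading* pair has, for each a ∈ Σ, at most one move δ(pA, a) = qγ, which replaces pA by qγ.

Throughout the paper, DPDAs are in this normal form.

A configuration is *stable* if its stack is empty or it begins with a reading pair. Let ⟨d⟩ be the stable configuration obtained from d by λ-moves. If δ(pA, a) = qγ, put (pAβ)·a = ⟨qγβ⟩. In all other cases, including an empty stack, d·a is undefined. The notation extends to d·y for strings y.

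The initial configuration d₀ is stable, and we write c(x) = d₀·x. A stable configuration is *final* if its state, together with its top symbol if there is one, belongs to F ⊆ Q ∪ QΓ. Put

L(d) = {z | ⟨d⟩·z is defined and final}, and L = L(d₀).

If c(x) is defined, then x\L = L(c(x)).

The *size* n of M is the sum of |Q|, |Σ|, |Γ|, the length of d₀, the number of moves, and the lengths of the pushed strings γ of all moves.

**Lemma 1** *Let d be a stable configuration with nonempty stack, and let β ∈ Γ\*.*

*(a) If d·y = o, then (dβ)·y = ⟨oβ⟩. This equals oβ when o has nonempty stack.*

*(b) If (dβ)·y is defined and d·y is not, then y = y₁y₂, where y₁ and y₂ are nonempty and d·y₁ ∈ Q.*

*Proof.* A move depends only on the state and the top symbol, so (a) follows by induction on |y|. For (b), let y₁ be the longest prefix of y with d·y₁ defined. If d·y₁ had a nonempty stack, the next move would also be undefined above β. Hence its stack is empty, and so y₁ ≠ λ. □

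### 2.2 MAT Learning

The learner knows Σ. A *membership query* asks whether a string is in L. An *equivalence query* submits a conjecture. The teacher either confirms that it accepts exactly L or returns a string on which it is wrong.

An equivalence query is *extended* if the conjecture may lie outside the target class. In Refs. 8) and 15), conjectures are arbitrary context-free grammars. Ours are more general: they are finite tables on which a fixed procedure decides any input, in time polynomial in the lengths of the table and the input.

The teacher may choose any counterexample, and may know all past random choices of the learner. We say that the learner runs in *expected time f(l)* if, for every teacher and every l, the expected number of steps until it halts or first receives a counterexample longer than l is at most f(l). Thus a long counterexample cannot pay for earlier work.

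## 3. The Context Degree

The *context degree* of M is the function

W(r) = max over x, z ∈ Σ\* of |{c(xy) : |y| ≤ r, xyz ∈ L}|.

Suppose that a factor of length at most r is erased from an accepted string. Then W(r) bounds the number of possible configurations at the end of the gap. A class of DPDAs has *polynomial context degree* if W(r) is bounded by one polynomial in n and r throughout the class. The total number of configurations reachable in r steps may still be exponential.

For example, take the usual DPDA for balanced strings over several kinds of brackets. The suffix z shows which brackets are still open, so W(r) = 1.

A small context degree does not mean that the context determines the stack, even approximately. Consider

{bᵏca²ᵏ | k ≥ 1} ∪ {bᵏdaᵏ | k ≥ 1}.

The natural DPDA pushes once for each b. It pops once for every two a's after c, and once for each a after d. Its context degree is bounded by a constant. Yet the context (λ, a²ᵏ) admits both a counter of value k and one of value 2k, and no suffix distinguishes these two configurations.

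## 4. Main Results

### 4.1 Learning Deterministic Pushdown Automata

We first describe the idea. Suppose that M is in a configuration pAβ and we want to know where A is removed. We read the same input after a known string g, called a *guide*, with c(g) = pAβ′. We stop whenever a string from a finite set Z would complete the guide's input to a member of L.

If Z is rich enough, we never run past the removal of A. We may stop too early, but a small context degree leaves few configurations at which this can happen. At each stop we therefore have a classification problem with few outcomes, which we learn.

If this learning fails, the strings responsible may show what is missing from Z. The multiplicative update keeps the number of these strings small, which prevents Z from growing by a large factor at each repair. The learner cannot tell which kind of information is missing, so it chooses at random what to enlarge.

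The algorithm consists of *trials* with parameter s = 1000, 1001, …. We describe one trial.

**(1) The data**

A trial maintains the following finite objects.

- Sets X and E of prefixes and suffixes. The *feature vector* of a string y is φ(y) = (⟦xye ∈ L⟧), indexed by (x, e) ∈ X × E.
- A set C ⊇ X of strings, which serve as states.
- A list of *guides* (g, Z), where g is a string and Z ⊆ E is its *stop set*. Each entry has its own stop set.
- A set T of suffixes. We write u ≈ v if ⟦ue ∈ L⟧ = ⟦ve ∈ L⟧ for all e ∈ T.
- A *training list* Λ of pairs of strings.

Initially X = E = C = {λ}, and the other objects are empty. Nothing is removed from them during a trial.

**(2) Predictors**

A *predictor* guesses a bit from φ(y). Its *attributes* are the coordinates of φ(y), their negatives, and the constant −1. Each attribute has a weight, initially 1. The guess is 1 iff the weighted sum of the attributes is positive.

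To *correct* the predictor after a wrong guess, put σ = 1 if the right bit is 1 and σ = −1 otherwise. Then multiply the weight of each attribute by 1 + σα/(10s), where α is the value of that attribute.

**(3) Rules**

A *rule* is specified by a tuple (u, h, Z, z), where u and h are strings, Z is a stop set and z ∈ Z. Its *domain* consists of the nonempty strings y such that

- hyz ∈ L, and
- hy′z′ ∉ L for every nonempty proper prefix y′ of y and every z′ ∈ Z.

A rule keeps a list of *witnesses* and a list of *tests*, both initially empty. Each test e has its own predictor, which tries to guess ⟦uye ∈ L⟧. The *pattern* of y is the vector of the true values of these bits. On input φ(y), the rule *selects* the witness whose pattern is the vector of guesses, if there is one.

A rule is *trained* by processing Λ in order. A pair (y, e) is ignored unless y is in the domain. If it is, the first applicable step below is performed.

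1. If some predictor guesses wrongly on y, correct the first such predictor.
2. If no witness has the pattern of y, make y a witness.
3. If the witness y₀ with the pattern of y satisfies ⟦uye ∈ L⟧ ≠ ⟦uy₀e ∈ L⟧, make y a witness, and make e a test with a new predictor.

Each of these steps is an *update caused by y*. Witnesses always have distinct patterns. The rule *dies*, and its training stops, as soon as it has more than s witnesses or one predictor has been corrected more than 100s³ times. Otherwise it is *alive*.

Training needs only membership queries. Note that **its course depends on u and h only through u\L and h\L.**

The *current rules* are all tuples (u, h, Z, z) with u ∈ C, h ∈ X, Z the stop set of a guide, and z ∈ Z.

**(4) The conjecture**

The conjecture H stores:

- the living current rules, with their predictors and the patterns of their witnesses;
- the bits ⟦ve ∈ L⟧ for v ∈ C and e ∈ E;
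- all true relations ua ≈ v, where u, v ∈ C and a ∈ Σ;
- all true relations uy₀ ≈ v, where v ∈ C and y₀ is a witness of a living current rule (u, h, Z, z).

The relations in the last two items are called *links*.

For x ∈ X and e ∈ E we define a bit H(x, w, e), intended to be ⟦xwe ∈ L⟧, by induction on m = |w|. If m = 0, it is the stored bit. Otherwise form a graph on C × {0, …, m} with two kinds of edges.

- There is a *letter edge* (u, i) → (v, i+1) if u w[i,i+1] ≈ v.
- For 1 ≤ i < j ≤ m, there is a *rule edge* (u, i) → (v, j) if some living current rule (u, h, Z, z) has w[i,j] in its domain and selects on it a witness y₀ with uy₀ ≈ v.

In the second item, the domain condition and the feature vector are evaluated with H in place of L. This is possible because h ∈ X, Z ⊆ E and j − i < m.

Put H(x, w, e) = 1 iff there is a path from (x, 0) to some (v, m) with ve ∈ L. The conjecture accepts w iff H(λ, w, λ) = 1. Dynamic programming over the factors of w computes this in polynomial time, without queries.

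**(5) Learning algorithm LP**

Put K₁ = s⁵, K₂ = s³⁸ and K₃ = s¹⁶¹. We have not tried to make the exponents small. A trial repeats the following *round*.

1. Submit H. If the answer is *yes*, output H and halt. If the counterexample is longer than s, abandon the trial.
2. By membership queries, find a shortest factor w of the counterexample such that H(x, w, e₀) ≠ ⟦xwe₀ ∈ L⟧ for some x ∈ X and e₀ ∈ E. Fix such x and e₀, and put m = |w|. Note that m ≥ 1.
3. Add the strings w[j,m]e₀, for 0 ≤ j ≤ m, to T. Append to Λ all pairs (y, e) with y a nonempty factor of w and e ∈ T. Continue the training of the current rules and recompute the links.
4. If step 3 updated a rule or destroyed a link, the round ends. Otherwise it is a *growth round*. For k = 1, 2, 3 independently, perform the operation G_k below with probability K_k/K₃. Then train all current rules afresh on Λ and rebuild H.
5. If some G_k has now been performed K_k times, abandon the trial.

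When a trial is abandoned, LP starts the next one from the initial data.

The operations use auxiliary rules called *probes*. Consider a guide (g, Z) and positions 1 ≤ i ≤ t < m. Let t′ be the least position with t < t′ ≤ m such that g w[i,t′] z ∈ L for some z ∈ Z, and take the first such z in lexicographic order. If t′ exists, the *probe* for this guide and these positions is the rule

(x w[0,t], g w[i,t], Z, z).

All probes are formed and trained on Λ before any operation changes the data. The operations are as follows.

- **G₁.** For each probe (u, h, Z, z) and each string y that caused an update of it, add y₂z to Z for every nonempty proper suffix y₂ of y. Only the stop set of the probe's own guide is enlarged. Also, for each 1 ≤ i < m, append the new guide (x w[0,i], {w[j,m]e₀ | i < j ≤ m}). Add all new members of stop sets to E.
- **G₂.** For each probe (u, h, Z, z), add u and h to X and to C, and add its tests to E.
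- **G₃.** Add the strings x w[0,t], for 0 ≤ t ≤ m, to C.

### 4.2 The Correctness and Time Analysis of LP

LP halts only when the teacher confirms its conjecture, so its output is always correct. We must bound the time.

**Lemma 2** *The following hold throughout the trial with parameter s.*

*(a) A rule has at most s tests and is updated at most s⁵ times in one training.*

*(b) There are at most s⁶ guides, and each stop set has at most s¹⁴ members.*

*(c) |X| ≤ s⁴⁷ and |E| ≤ s⁴⁸. Each string in X has length at most 2s³⁹.*

*(d) The trial takes time polynomial in s and |Σ|.*

*Proof.* (a) At most s + 1 witnesses are created. Each test comes with a new witness other than the first, so there are at most s tests. There are thus at most 100s⁴ + 1 corrections, and at most s⁵ updates in all.

(b) One execution of G₁ creates at most s guides, each with at most s stop strings. A guide has at most s² probes in a round. So one execution adds at most s²·s⁵·s strings to its stop set. There are at most s⁵ executions.

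(c) A round has at most s⁸ probes. Hence |X| ≤ 1 + 2s⁸K₂ and |E| ≤ 1 + s²⁰ + s⁹K₂. A guide is at most s letters longer than some member of X. Thus G₂ increases the maximum length in X by at most 2s.

(d) There are at most K₃ growth rounds. Hence |C|, the number of current rules and the lengths of all strings involved are polynomially bounded. Between growth rounds, the current rules and the features are fixed. In such a period every round updates a rule or destroys a link. By (a), only polynomially many updates and links occur in the period, and a destroyed relation never becomes true again. So the number of rounds is polynomial. The same then holds for |T|, |Λ| and the work in each round. The weights are rational numbers with polynomially many bits. □

The next two lemmas concern the predictors.

**Lemma 3** *Suppose that, on all strings y on which a predictor is corrected, the right bit equals one fixed linear combination of the coordinates of φ(y), whose coefficients have absolute values summing to at most 2s. Then the predictor is corrected at most 100s³ times.*

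*Proof.* Subtract 1/2 from the combination. The result is a nonnegative combination of attributes, with total coefficient at most 2s + 1/2, and its value at each correction is σ/2. After normalization we get a probability vector (μ_k) on the attributes such that, at each correction,

σ Σ_k μ_k α_k ≥ 1/(4s+1) ≥ 1/(5s),

where α_k is the value of attribute k.

Let ω_k be the weights and put η = 1/(10s). Since ln(1+t) ≥ t − t² for |t| ≤ 1/2, each correction increases Σ_k μ_k ln ω_k by at least η/(5s) − η² = 1/(100s²). This sum is initially 0.

A wrong guess implies σ Σ_k ω_k α_k ≤ 0, so the total weight never increases. Each weight is therefore at most 2|X||E| + 1 ≤ s⁹⁶. The number of corrections is at most 100s²·96 ln s, which is at most 100s³ for s ≥ 1000. □

Let O be a set with |O| ≤ s, and let V ⊆ {0,1}^O. Regard V as a matrix over the rationals. Let r be its rank, and let Δ be the largest absolute value of an r × r minor, with Δ = 1 if r = 0. Define

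ψ(V) = r(s² + 1) + ⌊log₂ Δ⌋.

**Lemma 4** *The function ψ is monotone under inclusion, and 0 ≤ ψ(V) ≤ 2s³. If f ∈ {0,1}^O and ψ(V ∪ {f}) = ψ(V), then f is a linear combination of members of V whose coefficients have absolute values summing to at most 2s.*

*Proof.* We have 1 ≤ Δ ≤ s! ≤ 2^{s²}, which gives the bound. It also shows that an increase of the rank strictly increases ψ. If the rank stays the same, Δ cannot decrease. Hence ψ is monotone.

Suppose that adding f leaves ψ unchanged. Then the rank is unchanged, and all r × r minors of V ∪ {f} are less than 2Δ in absolute value. Choose r vectors of V having a minor of absolute value Δ. They span f. By Cramer's rule, each of the r ≤ s coefficients has absolute value less than 2. □

**Lemma 5** *In a growth round, xwe₀ ∈ L and H(x, w, e₀) = 0. Moreover, suppose that (u, h, Z, z) is a living current rule, that w[i,j] is in its domain with i ≥ 1, and that v ∈ C satisfies u w[i,j] ≈ v. Then (u, i) → (v, j) is an edge of the graph for w.*

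*Proof.* By the choice of w, all values of H on shorter factors are right. So the domain conditions and feature vectors used in the graph for w are the true ones. Step 3 changed no rule and no link, so we may read ≈ with respect to the enlarged set T.

Let y be a factor of w in the domain of a living current rule (u, h, Z, z). None of the pairs (y, e) with e ∈ T caused an update in this round. Hence the rule selects on y a witness y₀, and uy₀ ≈ uy. This proves the second assertion.

It also shows that every edge (u, i) → (v, j) satisfies u w[i,j] ≈ v. Since w[j,m]e₀ ∈ T, we get

⟦u w[i,m] e₀ ∈ L⟧ = ⟦v w[j,m] e₀ ∈ L⟧.

Following a path, we see that H(x, w, e₀) = 1 would imply xwe₀ ∈ L. Since H is wrong at (x, w, e₀), the first assertion follows. □

From now on, fix l and consider the computation only until a counterexample longer than l is received. Consider a trial with

s ≥ max(l, n + W(2l)).  (∗)

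We define three measures of progress. They refer to M and are not known to LP.

**The first measure.** A *type* is a triple τ = (p, A, q) ∈ Q × Γ × Q. A guide (g, Z) *serves* τ if c(g) = pAβ′ for some β′ and Z ∩ L(qβ′) ≠ ∅.

When τ is served for the first time, we choose one guide serving it as its *leader*, and keep this choice for the rest of the trial. Write (g_τ, Z_τ) for the leader and pAβ_τ for c(g_τ). The set Z_τ may grow later.

Let Φ₁ be the number of pairs (τ, q′), with q′ ∈ Q, such that τ has a leader and Z_τ ∩ L(q′β_τ) ≠ ∅.

**The second measure.** Let τ = (p, A, q) have a leader, and let z ∈ Z_τ. Define the set of *outcomes*

O(τ, z) = Q ∪ {(pA)·y : |y| ≤ 2l, (pA)·y is defined, g_τ y z ∈ L}.

An outcome o = (pA)·y with nonempty stack satisfies c(g_τ y) = oβ_τ. Distinct such outcomes give distinct configurations compatible with the context (g_τ, z). Hence

|O(τ, z)| ≤ n + W(2l) ≤ s.

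Let I(τ) consist of pA and all outcomes with nonempty stack in the sets O(τ, z), for z ∈ Z_τ.

For d ∈ I(τ), let V(τ, d, z) be the set of vectors

(⟦e ∈ L(oβ)⟧), indexed by o ∈ O(τ, z),

where e ranges over E, and β over the stack strings such that dβ = c(x′) for some x′ ∈ X. Put

Φ₂ = Σ_τ Σ_{d ∈ I(τ)} ( ⟦c(h) = dβ_τ for some h ∈ X⟧ + Σ_{z ∈ Z_τ} ψ(V(τ, d, z)) ),

where τ ranges over the types that have leaders.

**The third measure.** Let B be the set of all suffixes of the stacks of the following configurations:

- c(x′), where x′ ∈ X and c(x′) is defined;
- c(x′y), where x′ ∈ X, |y| ≤ l, and x′ye ∈ L for some e ∈ E.

An *anchor* is a configuration qγβ such that β ∈ B and γ is empty or a suffix of a string pushed by some move. The set of stacks of anchors is closed under taking suffixes.

A configuration is *relevant* if it is an anchor, or has the form dβ where pAβ is an anchor for some pair pA and d ∈ I(τ) for some type τ with a leader. It is *represented* if it equals c(v) for some v ∈ C. Let Φ₃ be the number of represented relevant configurations.

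**Lemma 6** *Assume (∗). For k = 1, 2, 3, the measure Φ_k is a nonnegative integer that never decreases, and Φ_k ≤ K_k/s.*

*Proof.* The data only grow, and neither leaders nor the sets O(τ, z) change once defined. With Lemma 4, this shows that each measure is monotone, as is each individual term of Φ₂.

There are at most s³ types, so Φ₁ ≤ s⁴. By Lemma 2, |I(τ)| ≤ 1 + s¹⁵ ≤ s¹⁶. Hence Φ₂ ≤ s¹⁹(1 + 2s¹⁷) ≤ s³⁷.

The definition of B involves at most |X|(1 + |E|·W(l)) ≤ s⁹⁷ configurations. Each is reached by a string of length at most 2s³⁹ + s, and one letter adds at most n symbols to the stack. So each stack has at most s⁴¹ suffixes, and |B| ≤ s¹³⁸. There are then at most s¹⁴⁰ anchors, and at most s¹⁴⁰(1 + s¹⁹) ≤ s¹⁶⁰ relevant configurations. □

The next lemma is the main step.

**Lemma 7** *Assume (∗). In every growth round there is a k ∈ {1, 2, 3} such that performing G_k alone would increase Φ_k.*

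*Proof.* Suppose that G₁ would not increase Φ₁ and that G₂ would not increase Φ₂. By Lemma 5, xwe₀ ∈ L. So the configurations c_t = c(x w[0,t]), for 0 ≤ t ≤ m, are all defined. We mark certain positions t, show that their configurations are relevant, and then show that one of them is not represented.

*Step 1: cutting the run at anchors.* Mark the positions 0 and 1, and call the passage between them a *letter step*. The stack of c₀ is in B, so c₀ is an anchor. The configuration c₁ arises from it by one reading move and some pops, so it is an anchor too.

Suppose that i is the last position marked so far, that 1 ≤ i < m, and that c_i is an anchor. Since the run continues, we can write c_i = pAβ. There are two cases.

- If (pA)·w[i,j] = q ∈ Q for some j ≤ m, mark j and call (i, j) an *excursion* of type (p, A, q). By Lemma 1, c_j = ⟨qβ⟩. Its stack is a suffix of β, so it is an anchor.
- Otherwise Lemma 1 shows that (pA)·w[i,m] is defined and has nonempty stack. Then β is a suffix of the stack of c_m, so β ∈ B. Hence c_{i+1} is an anchor. Mark i + 1 and call this passage a letter step.

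Continuing, we divide the run into letter steps and excursions, with anchors at all endpoints.

*Step 2: cutting an excursion at the stops of its leader.* Let (i, j) be an excursion of type τ = (p, A, q), with c_i = pAβ. Operation G₁ would create a guide with string x w[0,i] whose stop set contains w[j,m]e₀ ∈ L(qβ). This guide serves τ. As G₁ would not increase Φ₁, the type τ already has a leader. Write g = g_τ, Z = Z_τ and β′ = β_τ.

Mark every position t with i < t ≤ j such that g w[i,t] z ∈ L for some z ∈ Z. The position j has this property, because c(g w[i,j]) = ⟨qβ′⟩ and the leader serves τ.

Let t < t′ be consecutive marked positions in the excursion, and put d = (pA)·w[i,t]. Since t < j, the stack of d is nonempty. Either t = i and d = pA, or d is an outcome. In both cases d ∈ I(τ). Also

c_t = dβ and c(g w[i,t]) = dβ′.

In particular, c_t is relevant.

The probe for the leader and the positions i, t exists. Write it as

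P = (u, h, Z, z), where u = x w[0,t] and h = g w[i,t].

By the definition of probes, w[t,t′] is in the domain of P.

*Step 3: the probe P is alive.* Let y be a string that caused an update of P. We claim that d·y is defined.

Since hyz ∈ L, the configuration (dβ′)·y is defined. If d·y were not, Lemma 1 would give y = y₁y₂ with y₁, y₂ nonempty and d·y₁ = q′ ∈ Q. Then c(hy₁) = ⟨q′β′⟩. As y is in the domain of P, we would have

Z ∩ L(q′β′) = ∅ and y₂z ∈ L(q′β′).

Operation G₁ would add y₂z to Z and so increase Φ₁. This contradiction proves the claim.

Put o(y) = d·y. The string y is a factor of a counterexample, so |w[i,t]y| ≤ 2l. Hence o(y) ∈ O(τ, z). By Lemma 1, for every string e,

⟦uye ∈ L⟧ = ⟦e ∈ L(o(y)β)⟧.  (1)

Thus the pattern of y is determined by o(y). Each witness caused an update, and witnesses have distinct patterns. So P has at most |O(τ, z)| ≤ s witnesses.

Now let e be a test of P, and let f be the vector (⟦e ∈ L(oβ)⟧), indexed by o ∈ O(τ, z). Operation G₂ would add u to X and e to E, and so would put f into V(τ, d, z). As it would not increase Φ₂, monotonicity gives

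ψ(V(τ, d, z) ∪ {f}) = ψ(V(τ, d, z)).

By Lemma 4, f = Σ_k b_k f_k with f_k ∈ V(τ, d, z) and Σ_k |b_k| ≤ 2s. Each f_k comes from some e_k ∈ E and some x_k ∈ X with c(x_k) = dβ_k. For every y that caused an update, Lemma 1 gives f_k(o(y)) = ⟦x_k y e_k ∈ L⟧. With (1), we obtain

⟦uye ∈ L⟧ = Σ_k b_k ⟦x_k y e_k ∈ L⟧.

By Lemma 3, the predictor of e is corrected at most 100s³ times. Neither cause of death occurs, so P is alive.

*Step 4: a marked configuration is not represented.* Suppose, to the contrary, that for every marked position t there is a string v_t ∈ C with c(v_t) = c_t. We may take v₀ = x.

A letter step from t to t + 1 gives a letter edge (v_t, t) → (v_{t+1}, t+1), because the strings v_t w[t,t+1] and v_{t+1} reach the same configuration.

Next let t, t′ and P be as in Step 2. Operation G₂ would add h to X, and c(h) = dβ′. As it would not increase Φ₂, some h′ ∈ X already satisfies c(h′) = dβ′. We have v_t\L = u\L and h′\L = h\L. So the current rule (v_t, h′, Z, z) has the same domain and the same course of training as P. By Step 3 it is alive. Its domain contains w[t,t′], and the strings v_t w[t,t′] and v_{t′} reach the same configuration. Since t ≥ 1, Lemma 5 gives the edge (v_t, t) → (v_{t′}, t′).

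These edges form a path from (x, 0) to (v_m, m), and v_m e₀ ∈ L. Hence H(x, w, e₀) = 1, contrary to Lemma 5.

So some marked configuration c_t is relevant but not represented. Operation G₃ represents it, and therefore increases Φ₃. □

**Lemma 8** *A trial satisfying (∗) is abandoned, before any counterexample longer than l is received, with probability at most 9/s.*

*Proof.* Assign to each growth round the least k given by Lemma 7. This number is determined before the random choices of the round. Let N_k be the number of growth rounds assigned k.

In such a round, G_k is performed with probability K_k/K₃. If it is, then Φ_k increases, whichever other operations are performed, by monotonicity. Lemma 6 therefore gives

(K_k/K₃)·𝔼[N_k] ≤ K_k/s.

So the expected number of growth rounds is at most 3K₃/s. It follows that the expected number of executions of G_k is at most 3K_k/s. By Markov's inequality, this number reaches K_k with probability at most 3/s. Summing over k proves the lemma. □

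We now obtain the main theorem.

**Theorem 9** *Let M be a DPDA of size n whose λ-moves only pop, and let W be its context degree. Using membership queries and extended equivalence queries, the randomized algorithm LP outputs a polynomial-time recognizer for exactly the language of M. It runs in expected time polynomial in n, l and W(2l), where l bounds the length of counterexamples as in Section 2.2. The algorithm is given none of n, l and W.*

*Proof.* Let s₀ = max(1000, l, n + W(2l)). By Lemma 2, the trial with parameter s takes at most P(s + n) steps, for a fixed nondecreasing polynomial P. By Lemma 8, each trial with s ≥ s₀ leads to a further trial with probability less than 1/2, whatever happened earlier. Hence the expected number of steps is at most

s₀P(s₀ + n) + Σ_{j ≥ 0} 2^{−j} P(s₀ + j + n),

which is polynomial in s₀. □

The conjectures can be evaluated in polynomial time. So the usual replacement of equivalence queries by random samples²⁾ applies: every class of polynomial context degree is PAC-learnable with membership queries, with these recognizers as hypotheses.

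## 5. Relationships with Other Subclasses of Context-free Languages

Fix a finite set of opening brackets b, each with a closing bracket b̄. *One-sided reduction* repeatedly deletes factors bb̄. *Two-sided reduction* also deletes factors b̄b. In either case a string ω has a unique reduced form red(ω). The strings with red(ω) = λ form the one-sided or two-sided *Dyck language*.

A *deterministic bracket transducer* is a partial deterministic finite automaton over Σ in which each transition outputs a string of brackets, possibly empty. Let out(w) be its output on w. Its *language* consists of the strings w that the automaton accepts and that satisfy red(out(w)) = λ. Its size includes the lengths of the outputs.

**Lemma 10** *For either kind of reduction, the language of a deterministic bracket transducer is accepted by a DPDA whose size n is polynomial in that of the transducer and whose context degree satisfies W(r) ≤ n for all r.*

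*Proof.* The stack holds brackets above a bottom marker ⊥. A state is a pair (q, ω), where q is a state of the transducer and ω is λ or a suffix of the reduced output of some transition. The DPDA starts in (q₀, λ) with stack ⊥, where q₀ is the initial state of the transducer.

If the top symbol followed by the first letter of ω is a deletable pair, the DPDA pops that symbol and removes that letter from ω. Otherwise it reads a letter a. If the transducer goes from q to q′ on a with output ω′, the DPDA pushes the letters of ω in order and enters (q′, red(ω′)).

By induction on |x|, in the configuration c(x) the brackets of the stack, read from the bottom and followed by ω, spell red(out(x)). We accept in the states (q, λ), for accepting q, with ⊥ on top. This gives the right language, and the size is polynomial.

Suppose that c(x) has state (q, ω) and accepts z. Put ξ = red(out(x)), and let θ be the output on z from q. Then red(ξθ) = λ, so ξ is inverse to θ in the free group.

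The string ξ is freely reduced. In the two-sided case this is immediate. In the one-sided case ξ has no closing bracket, since its leftmost closing bracket could never be deleted by appending letters.

Hence q and z determine ξ, and ω then determines the stack. For each state, at most one reachable configuration accepts z. So W(r) ≤ n. □

**Corollary 11** *The languages of deterministic bracket transducers, one-sided or two-sided, are exactly learnable from membership queries and equivalence queries on polynomial-time recognizers. The expected time is polynomial in the size of the transducer and the maximum length of counterexamples. Neither the bracket alphabet nor any output is given to the learner.* □

This class contains the regular languages and is closed under intersection with them. It also contains both motivating languages of Ref. 15). For arithmetic expressions, the automaton records whether an operand is expected, and copies the parentheses. For if-then-else statements, it checks the local order of the symbols, opens a bracket at *if*, and closes one at *else*.

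A *one-counter DPDA* has stacks of the form Aᵏ⊥ only. It may test the counter for zero and clear it by λ-moves.

**Lemma 12** *A one-counter DPDA of size n has context degree W(r) = O(n²(r + 1)).*

*Proof.* A sequence of λ-moves that pops more than n copies of A repeats a state, and therefore continues down to ⊥. So reading one letter either changes the counter by at most n + 1 or leaves it at zero. After at most r letters, the counter is within (n + 1)r of its starting value or of zero. There are at most n states. □

Theorem 9 thus covers these automata as well. The algorithms designed for one-counter automata⁵⁾˒¹²⁾ have the advantage that they output automata.

Finally, polynomial context degree is a real restriction.

**Lemma 13** *There is a language that is both simple deterministic and c-deterministic, and for which every DPDA has W(k + 1) ≥ 2ᵏ for all k.*

*Proof.* Let L be generated by

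S → aSd | aSe | bSd | bSf | c.

For every context (x, z) of S, the strings y with xyz ∈ L are exactly the members of L. So the grammar is c-deterministic. The language is also generated by the simple deterministic grammar S → aSA | bSB | c, A → d | e, B → d | f.

The 2ᵏ strings uc with u ∈ {a, b}ᵏ all fit the context (λ, dᵏ). The sets (uc)\L are pairwise distinct, so these strings reach distinct configurations in any DPDA for L. □

## 6. Conclusion

We have shown that a DPDA whose λ-moves only pop can be learned in expected polynomial time, without any information about its stack, whenever a two-sided context leaves only polynomially many configurations possible. This includes the deterministic case of the Chomsky–Schützenberger description of context-free languages. The algorithm never has to decide where a stack symbol is really removed. It is enough to stop no later than that point and to classify the few configurations at which it stops.

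The algorithm is randomized, its polynomial has a very large degree, and its output is a recognizer rather than a grammar or a DPDA. We have not settled the MAT learnability of all DPDAs. Since W(r) ≤ (|Σ| + 1)^r, a bound polynomial in log W(2l), in place of W(2l), would settle it for the normal form used here.
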